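\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf $R$-Linear Convergence of the Parameterized Barzilai-Borwein Method via a Weighted Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameterized Barzilai-Borwein (PBB) method of Xu is a gradient method whose step size interpolates between the two classical BB step sizes. We give a short, self-contained proof that it converges $R$-linearly on strictly convex quadratics, in every dimension and for every sequence of interpolation parameters. The gradient is measured in the norm defined by a large negative power of the Hessian. In this norm, one scalar inequality and Jensen's inequality give a contracting two-term recurrence. No induction over eigenvalues and no compactness argument is needed, and the constants are explicit functions of the condition number $\kappa$ alone. Repeating the argument with a positive power gives the sharp rate $(\kappa-1)/(\kappa+1)$.
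\end{abstract}

\section{Introduction}
This paper concerns the quadratic problem
\begin{equation}\label{quadratic}
\min_{\x\in\mathbb{R}^{n}} f(\x)=\frac12\x^{\T}A\x-\mathbf{b}^{\T}\x,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$. With $\g_k=\nabla f(\x_k)$, a gradient method for \eqref{quadratic} computes
\begin{equation}\label{method}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad k\ge1.
\end{equation}
Put $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$. The two choices of Barzilai and Borwein (BB) \cite{BB} are
\[
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}},\qquad
\alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}.
\]
Xu \cite{Xu} joined them by a family $\alpha_k^{PBB}$, whose parameter $m_k\in[0,1]$ may change at each iteration. The main theorem of \cite{Xu} says that the resulting method either terminates or converges $R$-linearly. It is stated for $n=2$, where the argument follows the ratio of the two gradient components. A remark asserts it for general $n$ and refers to \cite{LiHuang}.

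The difficulty in such theorems is that $\|\g_k\|$ can increase. The classical remedy is to control the eigencomponents of $\g_k$ one after another, starting from the smallest eigenvalue. In this way Raydan \cite{Raydan} proved convergence of the BB method, and Dai and Liao \cite{DaiLiao} proved $R$-linear convergence. Dai \cite{Dai} extended the argument to a class of step sizes, and Azmi and Kunisch \cite{AK} carried it to Hilbert spaces by cutting the spectrum into short intervals. The simplest version we know is due to Li and Sun \cite{LiSun}. They separate a shrinking and a fluctuating mode of each component, and run a minimal counterexample argument inside the induction over eigenvalues. They obtain the factor $1-1/\kappa$, with recursively defined constants whose bound is exponential in $n$. Li and Huang \cite{LiHuang} obtained such componentwise estimates for a broad class of step sizes.

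Recently, Yang and Yuan gave three further proofs for fixed rules such as BB1 and BB2. One deduces the rate from Raydan's theorem by compactness \cite{YYcone}. Another combines a Lyapunov function of the two extreme components with compactness and an induction over subsets of the spectrum \cite{YYlyap}. The third uses invariant measures and ergodic theorems, and identifies the sharp rate $(\kappa-1)/(\kappa+1)$ \cite{YYsharp}.

The classical proofs rest on an observation that goes back to \cite{Raydan}: a component can grow only if it was recently dominated by components with smaller eigenvalues. We keep this observation but build it into the norm, by giving the eigenvalue $\lambda$ the weight $\lambda^{-p}$ with $p$ large. This is analogous to the familiar diagonal scaling that makes the off-diagonal part of a triangular matrix small. We are not aware of an earlier use of such a norm to prove convergence of BB methods. It leads to two contributions.
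\begin{itemize}
\item We prove the theorem of \cite{Xu} for all $n$, all parameters $m_k$ and all starting points, by showing that $E_k=\g_k^{\T}A^{-p}\g_k$ satisfies
\[
E_{k+1}\le\rho^2E_k+\rho^2(1-\rho)E_{k-1},\qquad \rho=1-1/\kappa.
\]
All components are treated at once, and the constants do not depend on $n$.
\item By combining the same estimate with a mean inequality from \cite{YYsharp}, we obtain an elementary proof of the sharp rate. It has explicit constants and allows the rule to change at every iteration.
\end{itemize}

Section \ref{sec:pbb} defines the method, and Section \ref{sec:convergence} proves the main theorem. Section \ref{sec:sharp}, which the main theorem does not need, treats the sharp rate. Section \ref{sec:end} concludes. We write $\|\cdot\|$ for the Euclidean norm and $\g^{(i)}$ for the $i$th component of $\g$.

\section{The parameterized Barzilai-Borwein (PBB) method}\label{sec:pbb}
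We start from any two points $\x_0\ne\x_1$. This includes the usual start, in which $\x_1$ comes from a gradient step of arbitrary length. The method stops if $\g_k=\mathbf{0}$. Until then $\sss_{k-1}\neq\mathbf{0}$ and $\yy_{k-1}=A\sss_{k-1}$, so $\sss_{k-1}^{\T}\yy_{k-1}>0$. The Cauchy-Schwarz inequality gives $0<\alpha_k^{BB1}\le\alpha_k^{BB2}$.

For $m_k\in[0,1]$, the scalar $\alpha_k^{PBB}$ of \cite{Xu} minimizes $\|\alpha^{m_k}\sss_{k-1}-\alpha^{m_k-1}\yy_{k-1}\|^2$ over $\alpha>0$. The derivative of this function is $2\alpha^{2m_k-3}\phi(\alpha)$, where
\begin{equation}\label{phi}
\phi(\alpha)=m_k\|\sss_{k-1}\|^2\alpha^2-(2m_k-1)\sss_{k-1}^{\T}\yy_{k-1}\,\alpha+(m_k-1)\|\yy_{k-1}\|^2.
\end{equation}
The PBB method is \eqref{method} with $\alpha_k=\alpha_k^{PBB}$. We need only one property of this choice. It appears in \cite{Xu}, and we give a direct proof.

\begin{proposition}\label{prop}
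The function $\phi$ has exactly one positive zero $\alpha_k^{PBB}$, and $\alpha_k^{BB1}\le\alpha_k^{PBB}\le\alpha_k^{BB2}$.
\end{proposition}
\begin{proof}
The continuous function
\[
\frac{\phi(\alpha)}{\alpha}=m_k\|\sss_{k-1}\|^2\big(\alpha-\alpha_k^{BB1}\big)+(1-m_k)\,\sss_{k-1}^{\T}\yy_{k-1}\Big(1-\frac{\alpha_k^{BB2}}{\alpha}\Big)
\]
is strictly increasing for $\alpha>0$, nonpositive at $\alpha_k^{BB1}$, and nonnegative at $\alpha_k^{BB2}$.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}
For given parameters $m_k$, the method is invariant under orthogonal changes of variables and under multiplication of $f$ by a positive constant. We may therefore take
\[
A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n),\qquad 1\le\lambda_i\le\kappa.
\]
The scalars $\alpha_k^{BB1}$ and $\alpha_k^{BB2}$ are the Rayleigh quotients of $A$ at $\sss_{k-1}$ and $A^{1/2}\sss_{k-1}$. Hence $1\le\alpha_k\le\kappa$ by Proposition \ref{prop}, and \eqref{method} gives
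\begin{equation}\label{rec}
\g_{k+1}^{(i)}=\Big(1-\frac{\lambda_i}{\alpha_k}\Big)\g_k^{(i)},\qquad \|\g_{k+1}\|\le\kappa\|\g_k\|\qquad(k\ge1).
\end{equation}
For $k\ge2$ the vector $\sss_{k-1}$ is a multiple of $\g_{k-1}$, so Proposition \ref{prop} also gives
\begin{equation}\label{ray}
\alpha_k\ge\alpha_k^{BB1}=\sum_{i=1}^n\lambda_i\frac{(\g_{k-1}^{(i)})^2}{\|\g_{k-1}\|^2}\qquad(k\ge2).
\end{equation}
If $\kappa=1$, then $\g_2=\mathbf{0}$. From now on $\kappa>1$.

\begin{theorem}\label{main}
Apply the PBB method to \eqref{quadratic} with arbitrary $m_k\in[0,1]$. Put $\rho=1-1/\kappa$, and choose $p\ge2$ with $(1+\rho)^{p-2}\ge\kappa^3/\rho^2$. Unless some $\g_k$ vanishes,
\begin{equation}\label{bound}
\|\g_k\|^2\le\kappa^{p+2}\rho^{k-2}\|\g_1\|^2\qquad\text{for all }k\ge1.
\end{equation}
Thus the method terminates, or $\|\g_k\|$ tends to zero $R$-linearly.
\end{theorem}
\begin{proof}
Let $E_k=\sum_i\lambda_i^{-p}(\g_k^{(i)})^2$, so that $\kappa^{-p}\|\g_k\|^2\le E_k\le\|\g_k\|^2$. The function $\lambda\mapsto\lambda^{-p}$ is decreasing and convex. Hence \eqref{ray} and Jensen's inequality give
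\begin{equation}\label{jensen}
\alpha_k^{-p}\|\g_{k-1}\|^2\le E_{k-1}\qquad(k\ge2).
\end{equation}
Next, for every $t\ge1/\kappa=1-\rho$,
\begin{equation}\label{scalar}
(1-t)^2\le\rho^2+\rho^2\kappa^{-3}t^p.
\end{equation}
Indeed, the left side is at most $\rho^2$ if $t\le1+\rho$, and at most $t^2\le(1+\rho)^{2-p}t^p$ otherwise.

Take $t=\lambda_i/\alpha_k$ in \eqref{scalar}, multiply by $\lambda_i^{-p}(\g_k^{(i)})^2$, and sum over $i$. By \eqref{rec} and \eqref{jensen},
\begin{equation}\label{key}
E_{k+1}\le\rho^2E_k+\rho^2\kappa^{-3}\alpha_k^{-p}\|\g_k\|^2\le\rho^2E_k+\rho^2\kappa^{-1}E_{k-1}\qquad(k\ge2).
\end{equation}
For $e_k=E_k/\rho^k$ this reads $e_{k+1}\le\rho e_k+(1-\rho)e_{k-1}$. Therefore $e_k\le\max\{e_1,e_2\}\le\kappa^2\rho^{-2}\|\g_1\|^2$ for all $k\ge1$, and \eqref{bound} follows.
\end{proof}

\begin{remark}
For $\kappa\ge2$ we have $\rho\ge1/2$, so $p=2+\ln(4\kappa^3)/\ln(3/2)$ is admissible. Since $\rho\le\exp(-1/\kappa)$, the bound \eqref{bound} gives $\|\g_k\|\le\varepsilon\|\g_1\|$ for $\varepsilon\in(0,1)$ as soon as
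\[
k\ge2+(p+2)\kappa\ln\kappa+2\kappa\ln(1/\varepsilon).
\]
Thus $O\big(\kappa\ln^2\kappa+\kappa\ln(1/\varepsilon)\big)$ iterations suffice, whatever the dimension and the position of the eigenvalues.
\end{remark}

\begin{remark}
The proof uses only $\alpha_k^{BB1}\le\alpha_k\le\lambda_{\max}(A)$. It therefore applies unchanged to BB1, to BB2, and to every rule that switches or interpolates between them, such as the ABB method \cite{ABB}.
\end{remark}

\section{An analysis of the worst-case rate}\label{sec:sharp}
A large negative power of $A$ makes the eigenvalues above $\alpha_k$ negligible in one step. In the same way, a large positive power makes those below $\alpha_k$ negligible. The two norms then grow at most by factors close to $1-1/\alpha_k$ and $\kappa/\alpha_k-1$, the factors of the two extreme components. Yang and Yuan \cite{YYsharp,YYlyap} observed that the geometric mean of these two factors, with weights $\kappa/(\kappa+1)$ and $1/(\kappa+1)$, is at most
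\[
c=\frac{\kappa-1}{\kappa+1}.
\]
The extreme components alone do not control $\|\g_k\|$, but each of the two norms does. Applying their mean to the norms therefore gives the rate directly.

\begin{theorem}\label{sharp}
Apply the PBB method to \eqref{quadratic} with arbitrary $m_k\in[0,1]$. Let $\delta\in(0,1)$, and choose $q\ge1$ with $(1+\delta)^q\ge\kappa^2/\delta^2$. Unless some $\g_k$ vanishes,
\[
\|\g_k\|\le2\kappa^{q+2}(c+2\delta)^{k-2}\|\g_1\|\qquad\text{for all }k\ge2.
\]
In particular, $\limsup_{k\to\infty}\|\g_k\|^{1/k}\le c$.
\end{theorem}
\begin{proof}
Put $\h_k=A^{1/2}\g_k$, $u_k=\|A^{-q}\g_k\|$ and $v_k=\|A^{q}\h_k\|$. The vectors $\h_k$ also satisfy \eqref{rec}. Fix $k\ge2$. Besides \eqref{ray}, Proposition \ref{prop} gives $\alpha_k\le\alpha_k^{BB2}=\h_{k-1}^{\T}A\h_{k-1}/\|\h_{k-1}\|^2$. By \eqref{rec} and Jensen's inequality for $\lambda^{-2q}$ and $\lambda^{2q}$,
\begin{equation}\label{jensen2}
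\alpha_k^{-q}\|\g_k\|\le\kappa\alpha_k^{-q}\|\g_{k-1}\|\le\kappa u_{k-1},\qquad
\alpha_k^{q}\|\h_k\|\le\kappa\alpha_k^{q}\|\h_{k-1}\|\le\kappa v_{k-1}.
\end{equation}
Let $\beta_k=1-1/\alpha_k\ge0$ and $\gamma_k=\kappa/\alpha_k-1\ge0$. For $t\in[1/\alpha_k,\kappa/\alpha_k]$ we have
\begin{equation}\label{scalar2}
|1-t|\le\beta_k+\delta+\delta^2\kappa^{-1}t^{q},\qquad
|1-t|\le\gamma_k+\delta+\delta^2\kappa^{-1}t^{-q}.
\end{equation}
Indeed, $|1-t|\le\max\{\beta_k,\delta\}$ if $t\le1+\delta$, and $|1-t|\le\max\{\gamma_k,\delta\}$ if $t\ge1/(1+\delta)$. Outside the respective range, the last term is at least $\kappa\ge|1-t|$.

Take $t=\lambda_i/\alpha_k$ in \eqref{scalar2}, and multiply the two inequalities by $\lambda_i^{-q}|\g_k^{(i)}|$ and $\lambda_i^{q}|\h_k^{(i)}|$, respectively. The triangle inequality and \eqref{jensen2} give
\[
u_{k+1}\le(\beta_k+\delta)u_k+\delta^2u_{k-1},\qquad
v_{k+1}\le(\gamma_k+\delta)v_k+\delta^2v_{k-1}.
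\]
Hence $U_k=u_k+\delta u_{k-1}$ and $V_k=v_k+\delta v_{k-1}$ satisfy
\[
U_{k+1}\le(\beta_k+2\delta)U_k,\qquad V_{k+1}\le(\gamma_k+2\delta)V_k.
\]
Let $W_k=U_k^{\kappa/(\kappa+1)}V_k^{1/(\kappa+1)}$. Since $\kappa\beta_k+\gamma_k=\kappa-1$, the weighted arithmetic-geometric mean inequality gives
\[
W_{k+1}\le\frac{\kappa(\beta_k+2\delta)+(\gamma_k+2\delta)}{\kappa+1}\,W_k=(c+2\delta)W_k.
\]
Finally, $U_k\ge\kappa^{-q}\|\g_k\|$ and $V_k\ge\|\g_k\|$, while $U_2\le2\kappa\|\g_1\|$ and $V_2\le2\kappa^{q+2}\|\g_1\|$. Therefore
\[
\|\g_k\|\le\kappa^{\frac{q\kappa}{\kappa+1}}(c+2\delta)^{k-2}W_2\le2\kappa^{q+1+\frac{1}{\kappa+1}}(c+2\delta)^{k-2}\|\g_1\|,
\]
which implies the stated bound. The last assertion follows because $\delta$ is arbitrary.
\end{proof}

\begin{remark}
The choice $\delta=(\rho-c)/2$ recovers the factor $1-1/\kappa$ of \cite{LiSun}, with a constant independent of $n$.
\end{remark}

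\begin{remark}
The rate $c$ is attained for each constant parameter $m_k=m$. We adapt the BB1 example in \cite{LiSun}. Let $A=\operatorname{diag}(\kappa,1)$ and $\bar\alpha=(\kappa+1)/2$. Choose $\x_0$ so that $\g_0^{(i)}=(m\bar\alpha+(1-m)\lambda_i)^{-1/2}$, and let $\x_1=\x_0-\bar\alpha^{-1}\g_0$. By \eqref{phi},
\[
\phi(\bar\alpha)=\sum_{i=1}^2(\bar\alpha-\lambda_i)\big(m\bar\alpha+(1-m)\lambda_i\big)(\sss_{k-1}^{(i)})^2.
\]
This vanishes whenever the squared components of $\sss_{k-1}$ are proportional to those of $\g_0$. A step of size $\bar\alpha^{-1}$ multiplies the gradient components by $-c$ and $c$, and so preserves this proportion. By induction, $\alpha_k=\bar\alpha$ and $\|\g_k\|=c^k\|\g_0\|$ for all $k\ge1$.
\end{remark}

\section{Concluding remarks}\label{sec:end}
The $R$-linear convergence of the PBB method on strictly convex quadratics follows from the single recurrence \eqref{key} for $\g_k^{\T}A^{-p}\g_k$. The weight $A^{-p}$ replaces the induction over eigenvalues, and Jensen's inequality absorbs the delay in the step size. Adding a positive power of $A$ gives the sharp worst-case rate for every sequence of interpolation parameters.

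We have not optimized the prefactor in \eqref{bound}, which is $\kappa^{O(\ln\kappa)}$ for large $\kappa$. It would be interesting to know whether $\sup_{k\ge1}\|\g_k\|/\|\g_1\|$ is bounded by a fixed power of $\kappa$, uniformly in the dimension.

\end{document}
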